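\documentclass[a4paper,11pt,abstract=on,parskip=half]{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator*{\argmin}{argmin}
\numberwithin{equation}{section}

\title{Generalized Iterative Scaling on General Measure Spaces: A Counterexample and a Convergence Theorem for Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
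\maketitle

\begin{abstract}
On a finite set, generalized iterative scaling (GIS, also known as SMART) converges to the information projection of its starting point onto $\{p: Ap=b\}$.
We show that this theorem of Darroch and Ratcliff is false on infinite spaces.
In our countable example, the starting point differs from its projection at only two points, and yet the iterates converge in total variation to another solution of $Ap=b$.
We then show that clipping the ratio $b/Ap$ to the interval $[1/4,2]$ repairs the method.
For bounded potentials, the clipped iteration has a dimension-free rate $O(1/k)$, while GIS can need a number of steps that is exponential in the dimension.
Finally, we extend the block-iterative method to inequality constraints, convex constraints and convex penalties.
We prove that it converges on arbitrary $\sigma$-finite measure spaces whenever the optimal value is finite.
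No clipping is needed if the columns of $A$ have finitely many nonzero entries, uniformly bounded from below.
This gives convergent scaling algorithms in the continuous setting for moment-constrained, martingale, weak and unbalanced optimal transport, and answers questions of von Lindheim and Steidl.
\end{abstract}

\section{Introduction}

Entropic regularization turns many problems of optimal transport (OT) into an information projection problem
\begin{equation}\label{eq:iproj}
\min_{p\in\C}\KL(p,q),
\end{equation}
where $q$ is a Gibbs kernel \cite{BCCNP15,Cut13}.
If $\C$ only prescribes marginals, one uses the Sinkhorn algorithm, also called iterative proportional fitting.
For a general system $Ap=b$, its role is taken by generalized iterative scaling (GIS) \cite{DR72}, known in imaging as SMART \cite{Byr93}, and by the block-iterative version RBI-SMART \cite{Byr98}.
Von Lindheim and Steidl \cite{LS23} combined GIS steps with exact projections and obtained simple algorithms for moment-constrained, martingale and weak OT.
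Like the classical theory, their analysis is confined to finite sets.
In \cite[Sec.~5]{LS23}, they ask for extensions to inequality constraints, to general convex constraints, to penalized marginals and to the continuous setting.

On infinite spaces, most of what is known concerns exact projections.
Convergence of the Sinkhorn algorithm is studied in \cite{Rus95,NW23,Int26}, the multi-marginal case in \cite{DG20,Car22}, and general push-forward constraints in \cite{JBWKW26,SE26}.
Linear rates for constraints given by spaces of bounded functions are obtained in \cite{EL25}.
For convex sets, Dykstra's algorithm \cite{Dyk85,BL00} was extended to general measures under additional assumptions in \cite{Bha06}.
The scaling algorithms of unbalanced OT \cite{CPSV18} are known to converge in the continuum for particular penalties, or for regular costs on compact spaces \cite{SFVTP19}.
For GIS, the theory of mirror descent over measures \cite{AKL22} controls the residual, but it does not identify the limit.

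In this paper, we first show that the limit can be wrong.
Theorem~\ref{thm:counter} gives a countable system with a finitely supported dual solution for which GIS converges to a feasible point that is almost singular to the information projection.
We are not aware of an earlier example of this kind.
Its finite sections show that the speed of GIS cannot be bounded in terms of the size of the dual solution (Corollary~\ref{cor:finite}).

The failure is caused by tiny entries of $A$ that meet huge ratios $b/Ap$.
Our second main result, Theorem~\ref{thm:main}, says that it suffices to exclude one of the two: either the ratios are clipped, or the nonzero entries are bounded from below.
The method then converges on arbitrary measure spaces, for any finite number of blocks and for two large classes of convex constraints and penalties, as soon as the optimal value is finite.
We need no topology, no constraint qualification and no dual solution.
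Iterative proportional fitting is a special case, but our concern is the passage to Markov kernels and convex functionals.

Several ingredients are borrowed.
We use Csisz\'ar's view of a GIS step as two projections on a product space \cite{Csi89}, the correction terms of \cite{Dyk85} in the form of \cite{CPSV18}, and the idea of Boyle and Dykstra \cite{BD86} to pass to the limit along cycles in which the iterates move very little.
Order preservation is a familiar tool for the Sinkhorn algorithm, and truncated multiplicative updates appear, for another purpose, in solvers for positive linear programs \cite{AO15}.

Section~\ref{sec:prelim} collects the notation.
Section~\ref{sec:affine} treats one affine constraint and contains the counterexample and the rate of the clipped iteration.
In Section~\ref{sec:convex}, we derive the general algorithm and prove that it converges.
Applications to OT follow in Section~\ref{sec:appl}, and open questions in Section~\ref{sec:concl}.

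\section{Preliminaries and Notation}\label{sec:prelim}

\subsection{Notation}

Every space carries a $\sigma$-finite reference measure, which we omit from integrals.
On countable sets, this is the counting measure.
Relations between functions hold almost everywhere.
We write $L^1_{\ge0}$ and $L^1_{>0}$ for the nonnegative and the positive integrable functions, and $g_+$, $g_-$ for the positive and negative part of $g$.
With $\kl(r,s)\coloneqq r\log(r/s)-r+s$, the Kullback--Leibler divergence and the Hellinger distance are
\[
\KL(p,q)\coloneqq\int\kl(p,q),\qquad H(p,q)\coloneqq\Vert\sqrt p-\sqrt q\Vert_{L^2}.
\]
They satisfy
\begin{equation}\label{eq:hell}
H(p,q)^2\le\KL(p,q),\qquad \Vert p-q\Vert_1\le H(p,q)\big(2\Vert p\Vert_1^{1/2}+H(p,q)\big).
\end{equation}
For $q\in L^1_{>0}$, the sublevel sets of $\KL(\cdot,q)$ are weakly sequentially compact in $L^1$ by the theorems of de la Vall\'ee Poussin and Dunford--Pettis.
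Convex lower semicontinuous (lsc) functionals on $L^1$ are weakly lsc.

\subsection{Markov Kernels}

The counterpart of a column-stochastic matrix is a Markov kernel $K$ from $X$ to $Y$.
We assume that $S\subset Y$ is a null set if and only if $K(x,S)=0$ for almost all $x$.
This can always be arranged by the choice of the reference measure on $Y$.
Let $Ap$ be the density of the measure $\int p(x)K(x,\cdot)$, and let $A^*g(x)\coloneqq\int g(y)K(x,\mathrm dy)$.
Then $A\colon L^1(X)\to L^1(Y)$ preserves mass and strict positivity, and
\begin{equation}\label{eq:adj}
\int g\,Ap=\int p\,A^*g\qquad\text{for } g,p\ge0.
\end{equation}
By the data processing inequality, applying $A$ to both arguments increases neither $\KL$ nor $H$.
We call the kernel \emph{non-degenerate} if there is a $\kappa>0$ such that
\[
K(x,\cdot)=\sum_{l=1}^L w_l(x)\,\delta_{T_l(x)},\qquad w_l\ge\kappa,
\]
with measurable $w_l$ and $T_l$.
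Taking a marginal corresponds to $L=1$.

\section{Information Projection with Affine Constraints}\label{sec:affine}

Let $q\in L^1_{>0}(X)$ and let $b$ be a positive probability density on $Y$.
We consider \eqref{eq:iproj} with $\C=\{p\in L^1_{\ge0}:Ap=b\}$.
If $\hat p=q\exp(A^*\hat f)$ lies in $\C$ for a bounded function $\hat f$, then $\KL(p,q)=\KL(p,\hat p)+\KL(\hat p,q)$ for all $p\in\C$, so that $\hat p$ is the information projection.

\subsection{Generalized Iterative Scaling}

The GIS iteration reads
\begin{equation}\label{eq:gis}
p^{(0)}\coloneqq q,\qquad p^{(k+1)}\coloneqq p^{(k)}\exp\Big(A^*\log\frac b{Ap^{(k)}}\Big).
\end{equation}
For finite $X$, $Y$ and $\C\ne\emptyset$, it converges to the information projection \cite{DR72,Csi89}.
The proof rests on the inequality
\begin{equation}\label{eq:fejer}
\KL(p,p^{(k)})-\KL(p,p^{(k+1)})\ge\KL(b,Ap^{(k)})\qquad\text{for } p\in\C\text{ with }\KL(p,q)<\infty.
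\end{equation}
This inequality remains true on countable sets if every column of $A$ has finitely many nonzero entries.
Indeed, $\KL(b,Ap^{(k)})\le\KL(p,p^{(k)})<\infty$ by induction, so $b\log(b/Ap^{(k)})$ is summable.
By Fubini's theorem, the two sides of \eqref{eq:fejer} differ by $1-\int p^{(k+1)}$, which is nonnegative by Jensen's inequality.

\subsection{Convergence to a Wrong Limit}

\begin{theorem}\label{thm:counter}
There are countable sets $X$, $Y$, a column-stochastic matrix $A$ with at most two nonzero entries per column and three per row, positive probability vectors $\hat p$ and $b=A\hat p$, and a positive vector $q$ that agrees with $\hat p$ except at two points, such that:
\begin{enumerate}[(i)]
\item $\hat p=q\exp(A^*\hat f)$ for a finitely supported $\hat f$, so $\hat p$ is the information projection of $q$;
\item there is a point $e\in X$ with $\hat p(e)>0.99$ at which the iterates \eqref{eq:gis} satisfy $p^{(k)}(e)<0.01$ for all $k$;
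\item the iterates converge in $\ell^1$ to a solution of $Ap=b$.
\end{enumerate}
\end{theorem}

The system is a chain of cells, and $q$ arises from $\hat p$ by raising the potential in the first cell.
To reach $\hat p$, this potential has to come down again.
However, each cell contains a row that acts as a ratchet: it can rise quickly, but it sinks very slowly.
Before a cell has sunk noticeably, the next one has risen to almost the same height and holds it up.
This repeats forever.

\begin{proof}
\emph{Step 1: The system.}
The set $Y$ consists of the vertices $u_m,v_m,w_m$, $m\ge1$, and these three form the $m$-th cell.
The set $X$ consists of the edges
\[
x_0\coloneqq\{u_1\},\qquad h_m\coloneqq\{u_m,v_m\},\qquad j_m\coloneqq\{v_m,w_m\},\qquad x_m\coloneqq\{v_m,u_{m+1}\},\qquad m\ge1.
\]
This is a path $u_1,v_1,u_2,v_2,\dots$ with a leaf attached to every $v_m$.
Set
\[
c(u_m)=c(v_m)=c_m\coloneqq2^{-24(m+2)},\qquad c(w_m)\coloneqq c_m^2,\qquad \tau(e)\coloneqq\sum_{y\in e}c(y).
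\]
Let $A_{ye}\coloneqq c(y)/\tau(e)$ for $y\in e$ and $A_{ye}\coloneqq0$ otherwise.
Edges with index $m\ge1$ have $\tau(e)\le2c_m$.
We write vectors on $X$ as $p=\tau\pi/Z$, where the constant $Z$ is fixed below.
Then
\[
Ap(y)=c(y)S_\pi(y)/Z,\qquad S_\pi(y)\coloneqq\sum_{e\ni y}\pi(e).
\]
Define $\hat p$ by
\[
\hat\pi(h_m)=N_m\coloneqq2^{8m},\qquad\hat\pi(j_m)\coloneqq2^{-m-1},\qquad\hat\pi(x_m)\coloneqq1+2^{-m},
\]
and $Z\coloneqq\sum_e\tau(e)\hat\pi(e)$.
Since $Z<516c_1$ and $\tau(h_1)\hat\pi(h_1)=512c_1$, we have $\hat p(h_1)>0.99$.
With $d\coloneqq S_{\hat\pi}$ and $\eps_m\coloneqq2^{-m-3}$, it holds
\begin{equation}\label{eq:demands}
N_m\le d(v_m)=d(u_m)-4\eps_m,\qquad d(u_m)\le2N_m,\qquad d(w_m)=2^{-m-1}.
\end{equation}
The iteration \eqref{eq:gis} becomes
\begin{equation}\label{eq:gispi}
\pi^{(k+1)}(e)=\pi^{(k)}(e)\prod_{y\in e}\Big(\frac{d(y)}{S_{\pi^{(k)}}(y)}\Big)^{A_{ye}}.
\end{equation}

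Next, we introduce potentials.
Let $\sigma(v_m)\coloneqq-1$ and $\sigma(u_m)=\sigma(w_m)\coloneqq1$.
For $\Phi\colon Y\to\R$, set
\[
\pi_\Phi(e)\coloneqq\hat\pi(e)\exp\Big(\frac1{\tau(e)}\sum_{y\in e}\sigma(y)\Phi(y)\Big),\qquad
T\Phi(y)\coloneqq\Phi(y)+\sigma(y)c(y)\log\frac{d(y)}{S_{\pi_\Phi}(y)}.
\]
Then \eqref{eq:gispi} maps $\pi_\Phi$ to $\pi_{T\Phi}$.
Since neighbors have opposite signs and $A_{ye}\le1$,
\[
\frac{\partial\,T\Phi(y)}{\partial\,\Phi(y')}=1_{y=y'}-\sigma(y)\sigma(y')\sum_{e\ni y,y'}A_{ye}\frac{\pi_\Phi(e)}{S_{\pi_\Phi}(y)}\ge0.
\]
Hence $T$ preserves the pointwise order.

Let $\Phi^{(0)}$ be the indicator function of $\{v_1,w_1\}$, let $q\coloneqq\tau\pi_{\Phi^{(0)}}/Z$ and $\Phi^{(k)}\coloneqq T^k\Phi^{(0)}$.
Then $q\le\hat p$, with equality except at $h_1$ and $x_1$, and (i) holds with $\hat f=-\sigma\Phi^{(0)}/c$.

\emph{Step 2: A priori bounds.}
As $S_\pi(y)\ge\pi(e)$ for $y\in e$, we get $\pi^{(k+1)}(e)\le\prod_{y\in e}d(y)^{A_{ye}}$.
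Using \eqref{eq:demands} and $A_{u_{m+1}x_m}\le2^{-24}$, it follows for all $k\ge0$ and $m\ge1$ that
\begin{equation}\label{eq:upper}
\pi^{(k)}(x_0)\le2N_1,\qquad\pi^{(k)}(e)\le3N_m\quad\text{for }e\in\{h_m,j_m,x_m\}.
\end{equation}
For $m\ge2$, the numbers $z_k\coloneqq\pi^{(k)}(h_m)/N_m$ therefore satisfy $z_0=1$ and
\[
z_{k+1}\ge\frac{z_k}{3\sqrt{z_k+3/256}}.
\]
The right hand side increases in $z_k$ and exceeds $1/16$ at $z_k=1/16$.
Thus,
\begin{equation}\label{eq:lower}
\pi^{(k)}(h_m)\ge N_m/16\qquad\text{for }m\ge2,\ k\ge0.
\end{equation}

\emph{Step 3: Comparison functions.}
Set
\[
\lambda_m\coloneqq2^{-10m},\qquad s_m\coloneqq2^{-12m}c_m,\qquad\rho_m\coloneqq8mc_m^2.
\]
These numbers satisfy
\begin{equation}\label{eq:numbers}
\sum_{m\ge1}\lambda_m<10^{-3},\qquad\frac{2\rho_m}{s_{m+1}}=16m\,2^{-12m-12}\le\lambda_m,\qquad s_{m+1}+\rho_m\le\lambda_m.
\end{equation}
We say that $\Psi\colon Y\to\R$ is of \emph{type} $l\ge1$ if $a_m\coloneqq\Psi(v_m)$ and $\pi\coloneqq\pi_\Psi$ fulfill
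\begin{enumerate}[(a)]
\item $\Psi(u_1)=0$ and $a_1\ge0$;
\item $\pi(j_m)=d(w_m)$, $\pi(x_m)=d(v_m)$ and $\pi(h_{m+1})=1$ for $1\le m<l$;
\item $\pi(j_l)=d(v_l)$;
\item $\pi(h_m)=d(v_m)+\eps_m$, $\pi(j_m)=d(w_m)\exp(-s_m/c_m^2)$ and $a_m\le a_{m-1}-2\lambda_{m-1}$ for $m>l$.
\end{enumerate}
Each equation in (b)--(d) prescribes the difference of $\Psi$ between the two ends of an edge.
Hence a function of type $l$ is determined by $a_1$ and $(a_m)_{m>l}$.
For an edge with index $m$, the prescribed difference is at most $\lambda_m$ in absolute value.
Indeed, it is at most $2s_m/c_m$ for $j_m$ in (d), and at most $2c_m\cdot8m$ in all other cases.

We claim that every $\Psi$ of type $l$ satisfies
\begin{equation}\label{eq:sub}
T\Psi\ge\Psi+s_m\ \text{ on the cells }m>l,\qquad T\Psi\ge\Psi-\rho_l\ \text{ at }w_l,\qquad T\Psi\ge\Psi\ \text{ elsewhere.}
\end{equation}
Let $m>l$.
Then $\Psi(u_m)\le a_{m-1}-\lambda_{m-1}$, so that $\pi(x_{m-1})\le2\exp(-\lambda_{m-1}/(2c_{m-1}))\le\eps_m$.
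It follows that
\[
S_\pi(u_m)\le d(u_m)-\eps_m,\qquad S_\pi(v_m)\ge\pi(h_m)=d(v_m)+\eps_m.
\]
So $T$ raises both vertices by at least $c_m\eps_m/d(u_m)\ge2^{-9m-4}c_m\ge s_m$, where we used $m\ge2$.
It raises $w_m$ by exactly $s_m$.
The vertex $w_l$ is lowered by $c_l^2\log(d(v_l)/d(w_l))\le\rho_l$, and $w_m$ does not move for $m<l$.
For $m\le l$, we have $S_\pi(v_m)\ge d(v_m)$ by (b) and (c).
Finally, $S_\pi(u_m)=d(v_{m-1})+1\le d(u_m)$ for $2\le m\le l$, and $S_\pi(u_1)\le d(u_1)$ by (a).
This proves \eqref{eq:sub}.

\emph{Step 4: A moving barrier.}
We maintain a function $\Psi\le\Phi^{(k)}$.
At $k=0$, we take the function of type $1$ with $a_1=1-\lambda_1$ and $a_m=-2(\lambda_1+\dots+\lambda_{m-1})$ for $m\ge2$, which lies below $\Phi^{(0)}$.
If $\Psi$ is of type $l$, we apply one of two operations.

\emph{Move.}
If $a_{l+1}<a_l-3\lambda_l$, we raise cell $l+1$ by $s_{l+1}$, lower all vertices of the cells $1,\dots,l$ except $u_1$ by $\rho_l$, and increase $k$ by one.
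By \eqref{eq:sub}, the result lies below $T\Psi\le T\Phi^{(k)}=\Phi^{(k+1)}$.
By \eqref{eq:numbers}, it still satisfies (b)--(d).

\emph{Switch.}
If $a_{l+1}\ge a_l-3\lambda_l$, we keep $k$ and pass to the function $\Psi'$ of type $l+1$ with $a_1'=a_1-7\lambda_l$ and $a_m'=a_m$ for $m>l+1$.
Then $\Psi'\le\Psi$.
Indeed, in the cells $1,\dots,l$, every vertex except $u_1$ is lowered by at least $7\lambda_l$.
On cell $l+1$, we have $\Psi'\le a_l'+3\lambda_l=a_l-4\lambda_l\le\Psi$.

It remains to see that the inequalities in (a) and (d) are never violated.
While the type is $l$, we have $a_1\le1$ and $|a_l-a_1|\le0.002$, and $a_{l+1}$ starts in $[-0.002,0]$.
So there are at most $2/s_{l+1}$ moves of this type.
By \eqref{eq:numbers}, these moves and the subsequent switch lower $a_1$ by at most $8\lambda_l$.
By induction, $a_1\ge1-9\sum_m\lambda_m>0.99$ at all times.
This gives (a), and it gives (d) after each switch, since then $a'_{l+2}\le0$ and $a'_{l+1}>0.98$.
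It also shows that there are at least $1/(2s_{l+1})$ moves of type $l$, so every $k$ is reached.

We conclude that $\Phi^{(k)}(v_1)>0.99$ for all $k$.
On the other hand, $\Phi^{(k)}(u_1)\le c_1\log N_1<0.1$ by \eqref{eq:upper}.
Therefore $p^{(k)}(h_1)\le\exp(-0.4/c_1)$, which proves (ii).

\emph{Step 5: Convergence.}
By \eqref{eq:upper}, the iterates are dominated by a summable vector, so they are relatively compact in $\ell^1$.
By \eqref{eq:fejer}, all cluster points solve $Ap=b$.
The nonnegative solutions are given by
\[
\pi_t(x_m)=\hat\pi(x_m)+t,\qquad\pi_t(h_m)=N_m-t,\qquad\pi_t(j_m)=\hat\pi(j_m),\qquad t\in[-1,N_1].
\]
Suppose that $\pi_t$ and $\pi_{t'}$ with $t<t'$ are both cluster points, and fix $\bar t\in(t,t')$.
Since the graph is a tree, $\pi_{\bar t}=\pi_{\bar\Phi}$ for some $\bar\Phi$, and $T\bar\Phi=\bar\Phi$.
The difference $\Phi^{(k)}(y)-\bar\Phi(y)$ is the sum of the numbers
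\[
\omega_k(e)\coloneqq\pm\tau(e)\log\frac{\pi^{(k)}(e)}{\pi_{\bar t}(e)}
\]
over the edges of the path that starts with $x_0$ and ends at $y$.
Here the minus sign is taken exactly for the edges $h_m$.

Along a subsequence converging to $\pi_t$, every $\omega_k(e)$ has a nonpositive limit, and the limit for $x_0$ is negative.
For edges with index $m\ge2$, the bounds \eqref{eq:upper} and \eqref{eq:lower} give $\omega_k(e)\le Cmc_m$ with an absolute constant $C$.
So $\sum_e\omega_k(e)_+\to0$ along the subsequence by dominated convergence.
Hence $\Phi^{(k)}\le\bar\Phi$ for some $k$, and then for all larger $k$.
This implies $\pi^{(k)}(x_0)\le\pi_{\bar t}(x_0)<\pi_{t'}(x_0)$ for all large $k$, a contradiction.
This proves (iii).
\end{proof}

\begin{remark}
Smaller steps do not help.
If the exponent in \eqref{eq:gis} is multiplied by $\omega\in(0,1)$, then $T$ is replaced by $(1-\omega)\mathrm{Id}+\omega T$.
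Step~4 goes through with moves of size $\omega s_{l+1}$ and $\omega\rho_l$, so that (ii) still holds.
\end{remark}

\subsection{Clipping the Ratios}\label{sec:clip}

Let $I$ be either $[-\log4,\log2]$ or $\R$, and let $\Pi_I$ be the nearest-point map onto $I$.
For $r\ge0$ and $s>0$, define
\[
\kl_I(r,s)\coloneqq\sup_{g\in I}\big\{gr-s(\e^g-1)\big\},
\]
and let $\KL_I$ be the corresponding integral.
The supremum is attained at $g=\Pi_I(\log(r/s))$ whenever this number is finite, and $g$ is the derivative of the convex function $\kl_I(\cdot,s)$.
We have $\kl_\R=\kl$.
For the bounded interval, $\kl_I(r,s)$ equals $\frac34s-r\log4$ for $r<s/4$, it equals $r\log2-s$ for $r>2s$, and it equals $\kl(r,s)$ in between.
With $\chi(g)\coloneqq g-1+\e^{-g}\ge0$, these formulas yield in both cases
\begin{equation}\label{eq:klI}
\tfrac12(\sqrt r-\sqrt s)^2\le\kl_I(r,s)\le\kl(r,s),\qquad\kl_I(r,s)\ge r\chi(g).
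\end{equation}
By \emph{clipped GIS} we mean the iteration
\begin{equation}\label{eq:cgis}
p^{(0)}\coloneqq q,\qquad p^{(k+1)}\coloneqq p^{(k)}\exp\Big(A^*\Pi_I\Big(\log\frac b{Ap^{(k)}}\Big)\Big),\qquad I=[-\log4,\log2].
\end{equation}
It converges whenever \eqref{eq:iproj} has a finite value, by Theorem~\ref{thm:main} below.
With a bounded dual solution, we get a rate.

\begin{proposition}\label{prop:rate}
Let $A$ be given by any Markov kernel, and let $\hat p=q\exp(A^*\hat f)\in\C$ with $|\hat f|\le R$.
Then the iterates \eqref{eq:cgis} satisfy
\[
\KL(\hat p,p^{(k)})\le\frac{R^2/2+(2R+1)\KL(\hat p,q)}{k+2R+1}.
\]
\end{proposition}

\begin{proof}
Write $p^{(k)}=q\exp(A^*f_k)$ with $f_0=0$ and $f_{k+1}=f_k+g$, where $s\coloneqq Ap^{(k)}$ and $g\coloneqq\Pi_I(\log(b/s))$.
Set $\Delta_k\coloneqq\KL(\hat p,p^{(k)})$ and $\theta\coloneqq\kl_I(b,s)$.
Jensen's inequality gives $\int p^{(k+1)}\le\int s\e^g$, and hence $\Delta_k-\Delta_{k+1}\ge\int\theta$.
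Moreover,
\[
\int(b-s)(\hat f-f_k)=\int(\hat p-p^{(k)})\log\frac{\hat p}{p^{(k)}}\ge\Delta_k.
\]
Let $w\coloneqq bg-(b-s)$.
The three formulas for $\kl_I$ show that $-\frac12\theta\le w\le\frac43\theta$.
Since $-k\log4\le f_k\le k\log2$ and $\frac43\log2<1$, we get $w(f_k-\hat f)\le(k+2R)\theta$.
Further, $\frac12bg^2\le2\theta$ by \eqref{eq:klI}, because $\chi(g)\ge g^2/3$ for $g\le1$.
Thus, $E_k\coloneqq\frac12\int b(f_k-\hat f)^2$ satisfies
\[
E_{k+1}-E_k=\int(b-s+w)(f_k-\hat f)+\frac12\int bg^2\le-\Delta_k+(k+2R+2)(\Delta_k-\Delta_{k+1}).
\]
So $E_k+(k+2R+1)\Delta_k$ is nonincreasing, and $E_0\le R^2/2$.
\end{proof}

\begin{corollary}\label{cor:finite}
There is a constant $C$ such that for every $M\in\{6,9,12,\dots\}$, there is a problem \eqref{eq:iproj} with a column-stochastic $M\times M$ matrix and a dual solution bounded by $C$, for which GIS has $\Vert p^{(k)}-\hat p\Vert_1>0.98$ for all $k\le2^{12M}$, while clipped GIS has $\KL(\hat p,p^{(k)})\le C/k$ for all $k\ge1$.
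\end{corollary}

\begin{proof}
In the proof of Theorem~\ref{thm:counter}, keep the first $L=M/3$ cells and the edges inside their union.
Renormalize $\hat p$ and $q$ by the same factor and set $b=A\hat p$.
This changes $T$ only at $v_L$, where $x_L$ is removed and $d(v_L)$ decreases.
The estimate at $v_L$ only used the edge $h_L$.
Hence \eqref{eq:sub} remains true for the restrictions of the functions of type $l<L$.
There are at least $1/(2s_L)\ge2^{36L}$ moves of type $L-1$, which gives the first claim.
The second follows from Proposition~\ref{prop:rate}, since $\hat f$ does not depend on $L$ and $\KL(\hat p,q)\le\Vert\hat f\Vert_\infty$.
\end{proof}

\section{Information Projection with Convex Constraints}\label{sec:convex}

Let $q\in L^1_{>0}(X)$, and let $A_i$ be given by a Markov kernel $K_i$ from $X$ to $Y_i$, $i=1,\dots,n$.
We consider the problem
\begin{equation}\label{eq:problem}
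V\coloneqq\inf_{p\in L^1_{\ge0}(X)}J(p),\qquad J(p)\coloneqq\KL(p,q)+\sum_{i=1}^nF_i(A_ip).
\end{equation}
Each $F_i\colon L^1_{\ge0}(Y_i)\to[0,\infty]$ is assumed to belong to one of two classes.
\begin{itemize}
\item $F$ is \emph{local} if $F(r)=\int\varphi(y,r(y))$ for a normal integrand $\varphi\ge0$ in the sense of \cite[Ch.~14]{RW98}, such that $\varphi(y,\cdot)$ is convex, lsc and finite at some positive number.
This covers constraints $r=b$, $r\le b$ and $r\ge b$ with $b>0$, as well as $\varphi$-divergences.
\item $F$ is \emph{banded} if it is convex and lsc, and there are $\beta\in L^1_{>0}$ and $B\ge1$ such that $F(r)<\infty$ implies $\beta\le r\le B\beta$.
Every weakly closed convex set of probability measures on a separable metric space can be encoded in this way, see Section~\ref{sec:moments}.
\end{itemize}
Local functionals are lsc by Fatou's lemma.
So if $V<\infty$, then \eqref{eq:problem} has a unique minimizer $\hat p$.

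\subsection{Algorithm Derivation}

For an affine constraint, GIS moves $s=A_ip$ towards the fixed target $b$.
For a general $F_i$, we first choose a target $r$ by a proximal step on $Y_i$, and then make one GIS step towards it.
As in Dykstra's algorithm, the proximal step involves the sum $f_i$ of the earlier corrections of this block.
This gives Algorithm~\ref{alg:main}.
For local $F_i$, the minimization is carried out separately for each $y$.
If all blocks are equality constraints with $I_i=\R$, we recover the block-iterative GIS steps of \cite{Byr98,LS23}.

\begin{algorithm}[htb]
\begin{algorithmic}
\State \textbf{Input:} $q$, and $A_i$, $F_i$ for $i=1,\dots,n$
\State Set $I_i\coloneqq[-\log4,\log2]$; if $K_i$ is non-degenerate, $I_i\coloneqq\R$ is allowed as well
\State $p^{(0)}\coloneqq q$, \ $f_1,\dots,f_n\gets0$
\For{$k=1,2,\dots$, with $i\in\{1,\dots,n\}$ such that $i\equiv k \pmod n$}
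\State $s\gets A_ip^{(k-1)}$
\State Choose $r\in\argmin_{t\ge0}\big\{F_i(t)+\int f_it+\KL_{I_i}(t,s)\big\}$
\State $g\gets\Pi_{I_i}(\log(r/s))$
\State $f_i\gets f_i+g$, \quad $p^{(k)}\coloneqq p^{(k-1)}\exp(A_i^*g)$
\EndFor
\end{algorithmic}
\caption{Block-iterative scaling for problem \eqref{eq:problem}}
\label{alg:main}
\end{algorithm}

Each step splits off a constant from the objective and leaves a problem of the same form.
This replaces the Pythagorean identity of the finite theory.

\begin{lemma}\label{lem:step}
Let $(A,F,I)$ be a block as in Algorithm~\ref{alg:main}.
Let $p\in L^1_{>0}$, $s\coloneqq Ap$ and $\alpha\coloneqq\inf_t\{F(t)+\KL_I(t,s)\}$.
If $\alpha=\infty$, then $\KL(u,p)+F(Au)=\infty$ for all $u\in L^1_{\ge0}$.
Otherwise, the infimum is attained.
For a minimizer $r$, set $g\coloneqq\Pi_I(\log(r/s))$ and
\begin{gather*}
p'\coloneqq p\exp(A^*g),\qquad F'(t)\coloneqq F(t)-F(r)+\int g(t-r),\\
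\delta\coloneqq F(r)+\int gr+\int p-\int p',
\end{gather*}
where $F'$ is formed under the integral sign if $F$ is local.
Then $p'\in L^1_{>0}$, and $F'\ge0$ is again local, or banded with the same band.
Moreover,
\begin{equation}\label{eq:small}
\alpha\le\delta<\infty,\qquad H(r,s)^2\le2\delta,\qquad H(p,p')^2\le3\delta,
\end{equation}
and for all $u\in L^1_{\ge0}$, it holds in $[0,\infty]$ that
\begin{equation}\label{eq:pyth}
\KL(u,p)+F(Au)=\delta+\KL(u,p')+F'(Au).
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $\KL_I(Au,s)\le\KL(u,p)$.
Let $\alpha<\infty$.
If $F$ is local, then $\varphi(y,\cdot)+\kl_I(\cdot,s(y))$ is lsc and coercive, and it has a measurable minimizer $r(y)$ by \cite[Thm.~14.37]{RW98}.
We have $r\in L^1$ by \eqref{eq:klI}.
If $I=\R$, then $r>0$, because $\kl(\cdot,s)$ has slope $-\infty$ at zero.
If $F$ is banded, a minimizer exists since the band is weakly compact.
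In all cases, $g$ is finite and $s\e^g$ lies between $s$ and $r$.
Hence $gr=\kl_I(r,s)+s(\e^g-1)$ is integrable.

The inequality $F'\ge0$ is the first-order optimality condition at $r$.
For local $F$, it holds pointwise.
For banded $F$ and $t$ in the band, the difference quotients of $\kl_I(\cdot,s)$ in the direction $t-r$ are dominated by $Br(|g|+\log B)\in L^1$, so we may differentiate under the integral.
Also, $t\mapsto\int gt$ is continuous on the band, so $F'$ is lsc.

The function $A^*|g|$ is finite, since $g$ is bounded or the kernel is finitely supported.
By Jensen's inequality, $0<p'\le pA^*\e^g\in L^1$.
On $X\times Y$ with the measure $K(x,\mathrm dy)\,\mathrm dx$, consider the densities $p(x)$, $p(x)\e^{g(y)}$ and $p'(x)$.
They satisfy
\[
H(p,p\e^g)^2=H(s,s\e^g)^2\le H(s,r)^2\le2\alpha,\qquad\KL(p',p\e^g)=\int s\e^g-\int p'=\delta-\alpha,
\]
where we integrated first over $y$ in the last computation.
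So $H(p,p')\le\sqrt{2\alpha}+\sqrt{\delta-\alpha}\le\sqrt{3\delta}$, which proves \eqref{eq:small}.

Finally, let $t\coloneqq Au$.
Pointwise, we have
\begin{equation}\label{eq:pw}
uA^*g=\kl(u,p)-\kl(u,p')+p'-p.
\end{equation}
If $gt\in L^1$, then \eqref{eq:pyth} follows from \eqref{eq:pw}, \eqref{eq:adj} and the definition of $F'$.
It remains to show that $gt\in L^1$ if one side of \eqref{eq:pyth} is finite.
For banded $F$, this follows from $t\le Br$.
For local $F$, let $\varphi'$ denote the integrand of $F'$.
Then $gt=\varphi'(t)-\varphi(t)+(\varphi(r)+gr)$, where the last bracket is integrable.
If the left side of \eqref{eq:pyth} is finite, then $tg_-$ is integrable by this identity, and $(uA^*g)_+$ is integrable by \eqref{eq:pw}.
By \eqref{eq:adj},
\[
\int tg_+=\int uA^*g_+\le\int(uA^*g)_++\int tg_-<\infty.
\]
If the right side is finite, the same argument applies with the signs reversed.
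\end{proof}

Let $F_i^{(0)}\coloneqq F_i$.
In step $k$, replace the functional of the active block by its version $F'$ from Lemma~\ref{lem:step} and keep the others.
The resulting $F_i^{(k)}(t)$ differs from $F_i(t)+\int f_it$ only by terms that do not depend on $t$, so the lemma describes the steps of Algorithm~\ref{alg:main}.
Let $\delta_k$ be the number $\delta$ of step $k$.
If $\alpha=\infty$, we set $\delta_k\coloneqq\infty$ and stop.
Up to that point, \eqref{eq:pyth} gives
\begin{equation}\label{eq:split}
J=\delta_1+\dots+\delta_k+J_k,\qquad J_k(u)\coloneqq\KL(u,p^{(k)})+\sum_{i=1}^nF_i^{(k)}(A_iu)\ge0.
\end{equation}

\subsection{Convergence}

We need two scalar estimates.
For $z<1$, we have $\sup_\gamma\{\gamma z-\chi(\gamma)\}=z+(1-z)\log(1-z)\le z^2$.
Taking $z=(t-r)/(2r)$ yields
\begin{equation}\label{eq:young}
\gamma(t-r)\le2r\chi(\gamma)+3(\sqrt t-\sqrt r)^2\qquad\text{for }\gamma\in\R,\ 0\le t\le2r.
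\end{equation}
By \eqref{eq:klI}, a step controls $\chi(g)$ with the weight of its own target.
Since the targets move, this weight may be much smaller than the final one.
The next lemma deals with this difficulty for local functionals.

\begin{lemma}\label{lem:scalar}
Let $\varphi\colon[0,\infty)\to[0,\infty]$ be convex and lsc with $\varphi(r_0)=0$.
Let $g_1,\dots,g_\ell\in\R$, $f_0\coloneqq0$ and $f_j\coloneqq g_1+\dots+g_j$.
Suppose that $r_j$ minimizes $z\mapsto\varphi(z)+f_jz$, and set
\[
\varphi_j(z)\coloneqq\varphi(z)-\varphi(r_j)+f_j(z-r_j),\qquad\alpha_j\coloneqq\varphi_{j-1}(r_j)+r_j\chi(g_j).
\]
Write $r\coloneqq r_\ell$ and $f\coloneqq f_\ell$.
Given $t\ge0$, let $\tilde r\coloneqq\max\{t,r_0\}$ if $f<0$ and $t<r$, and $\tilde r\coloneqq r$ otherwise.
Then $\tilde r$ lies between $t$ and $r$, and for $t\le2r$ it holds
\begin{equation}\label{eq:scalar}
\varphi(\tilde r)-\varphi(r)+f(t-r)\le2\sum_{j=1}^\ell\alpha_j+3\ell(\sqrt t-\sqrt r)^2.
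\end{equation}
\end{lemma}

\begin{proof}
By minimality, $f_j<f_{j'}$ implies $r_j\ge r_{j'}$.
In particular, $r_0\le r$ if $f<0$, which gives the claim on $\tilde r$.
If $f=0$, or if $f<0$ and $t\ge r$, the left side of \eqref{eq:scalar} is nonpositive.

Let $f>0$, and let $m$ be the first index with $f_m\ge f$.
Then $f=g_1+\dots+g_{m-1}+\gamma$ with $0<\gamma\le g_m$.
For $1\le j<m$, we have $r_j\ge r$, so $\alpha_j\ge r\chi(g_j)$.
We also have $\alpha_m\ge r\chi(\gamma)$.
This is clear if $r_m\ge r$.
Otherwise, we use that $r$ minimizes $\varphi_{m-1}(z)+\gamma z$ and that $\chi(\gamma)\le\gamma$ to get
\[
\alpha_m\ge\gamma(r-r_m)+r_m\chi(\gamma)\ge r\chi(\gamma).
\]
Applying \eqref{eq:young} to $g_1,\dots,g_{m-1},\gamma$ and summing gives \eqref{eq:scalar}.

Let $f<0$ and $t<r$.
The function $\psi(z)\coloneqq\varphi(\max\{z,r_0\})$ is convex, nondecreasing and continuous on $[0,r]$.
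The left side of \eqref{eq:scalar} equals $\int_t^r(-f-\psi'(z))\,\mathrm dz$.
Fix a point $z\in(t,r)$ of differentiability, and let $m\ge0$ be the last index with $-f_m\le\psi'(z)$.
For $j>m$, we have $f_j<0$ and hence $r_j\ge r_0$.
Thus $\psi(z')+f_jz'$ is nondecreasing for $z'\ge r_j$.
As its derivative at $z$ is negative, $r_j\ge z$.
Therefore,
\[
-f-\psi'(z)\le f_m-f\le\sum_{j=1}^\ell(g_j)_-\,1_{z\le r_j}.
\]
Integration over $z$ gives the bound $\sum_j(g_j)_-(\min\{r_j,r\}-t)_+$.
By \eqref{eq:young} with $\min\{r_j,r\}$ in place of $r$, each nonzero term is at most $2\alpha_j+3(\sqrt t-\sqrt r)^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let every $F_i$ be local or banded.
Then Algorithm~\ref{alg:main} satisfies $\sum_k\delta_k=V$ in $[0,\infty]$.
If $V<\infty$, then all steps are well-defined and
\[
\KL(\hat p,p^{(k)})\le\sum_{j>k}\delta_j\to0\qquad\text{as }k\to\infty.
\]
In particular, $p^{(k)}\to\hat p$ in $L^1$.
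\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step} and \eqref{eq:split}, we have $\sum_k\delta_k\le V$.
So we may assume that the sum is finite.
Let $B\ge1$ be a common constant for the banded blocks.
We show that
\begin{equation}\label{eq:claim}
\inf J_k\le(1+2B)\sum_{j>k}\delta_j\qquad\text{for }k=n,2n,\dots
\end{equation}
Together with \eqref{eq:split} and $k\to\infty$, this gives $V=\sum_k\delta_k$.
The theorem then follows from $\KL(\hat p,p^{(k)})\le J_k(\hat p)=\sum_{j>k}\delta_j$ and \eqref{eq:hell}.

The steps after $k$ are a run of Algorithm~\ref{alg:main} for the objective $J_k$.
After renaming, it therefore suffices to prove \eqref{eq:claim} for $k=0$, under the additional assumption that each local integrand vanishes at some measurable $r_0(y)$.

Let $\eta_\ell$ be the sum of the $\delta_k$ in the $\ell$-th cycle.
Since $\sum_\ell\eta_\ell<\infty$, we have $\ell\eta_\ell\to0$ along a subsequence.
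Fix $\ell$ in this subsequence.
Let $p\coloneqq p^{(n\ell)}$, and let $f_i$ and $r_i$ be the potential and the last target of block $i$ at this time.
Then $p=q\exp(\sum_iA_i^*f_i)$.
In what follows, $C$ denotes constants that do not depend on $\ell$.

\emph{Step 1: An almost feasible density.}
By \eqref{eq:small}, the triangle inequality and data processing,
\[
H(A_ip,r_i)^2\le C\eta_\ell,\qquad i=1,\dots,n.
\]
For a block with $I_i=\R$, let $S_i\coloneqq\{A_ip>2r_i\}$.
Since $K_i$ is non-degenerate, $K_i(x,S_i)>0$ implies $K_i(x,S_i)\ge\kappa$.
Hence
\begin{equation}\label{eq:cut}
\int_{\{K_i(\cdot,S_i)>0\}}p\le\frac1\kappa\int_{S_i}A_ip\le\frac{12}\kappa H(A_ip,r_i)^2.
\end{equation}
Let $u$ arise from $p$ by setting it to zero on these sets and on $\{\sum_iA_i^*|f_i|>N\}$.
Here $N$ is so large that the last set has $p$-mass at most $\ell^{-2}$.
Put $t_i\coloneqq A_iu$.
Then $f_it_i\in L^1$, and $\KL(u,p)=H(u,p)^2$ is the removed mass.
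Consequently,
\begin{equation}\label{eq:close}
\KL(u,p)+\sum_{i=1}^nH(t_i,r_i)^2\le C(\eta_\ell+\ell^{-2}).
\end{equation}
If $I_i=\R$, then $t_i$ vanishes on $S_i$, so that $t_i\le2r_i$ everywhere.
For the clipped blocks, we have $f_i\le\ell$ instead, and therefore
\begin{equation}\label{eq:large}
f_i(t_i-r_i)\le6\ell(\sqrt{t_i}-\sqrt{r_i})^2\qquad\text{on }\{t_i>2r_i\}.
\end{equation}

\emph{Step 2: Its objective value.}
Let $E_i$ be the sum of the terms $F(r)+\int gr$ from Lemma~\ref{lem:step} over the $\ell$ visits of block $i$.
By the definition of $\delta$,
\[
\sum_{k\le n\ell}\delta_k=\sum_{i=1}^nE_i+\int q-\int p.
\]
Since $F_i^{(n\ell)}(r_i)=0$, unrolling the definition of $F'$ gives $E_i=F_i(r_i)+\int f_ir_i$.
For local $F_i$, this is to be read as the integral of $\varphi_i(r_i)+f_ir_i$, which is a finite sum of integrable functions.
Moreover,
\[
\KL(u,q)=\KL(u,p)+\sum_{i=1}^n\int f_it_i+\int q-\int p.
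\]
Define $\tilde r_i$ pointwise by Lemma~\ref{lem:scalar} if $F_i$ is local, and let $\tilde r_i\coloneqq r_i$ otherwise.
Then
\begin{equation}\label{eq:value}
\KL(u,q)+\sum_{i=1}^nF_i(\tilde r_i)=\sum_{k\le n\ell}\delta_k+\KL(u,p)+\sum_{i=1}^n\Big[F_i(\tilde r_i)+\int f_it_i-E_i\Big].
\end{equation}
We claim that the $i$-th bracket is at most
\begin{equation}\label{eq:bracket}
2B\sum_{k\le n\ell,\ k\equiv i}\delta_k+6\ell H(t_i,r_i)^2.
\end{equation}
For local $F_i$, the bracket is the integral of $\varphi_i(\tilde r_i)-\varphi_i(r_i)+f_i(t_i-r_i)$.
We apply \eqref{eq:scalar} on $\{t_i\le2r_i\}$ and \eqref{eq:large} on the complement.
By \eqref{eq:klI} and \eqref{eq:small}, the integral of $\alpha_j$ is at most the number $\delta$ of the $j$-th visit, and \eqref{eq:bracket} follows.

For banded $F_i$, the bracket is $\int f_i(t_i-r_i)$.
The target $r$ and the correction $g$ of any visit satisfy $r_i\le Br$, and thus $\int r_i\chi(g)\le B\delta$.
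So \eqref{eq:bracket} follows by applying \eqref{eq:young} to each correction on $\{t_i\le2r_i\}$, and \eqref{eq:large} on the complement.

Combining \eqref{eq:close}, \eqref{eq:value} and \eqref{eq:bracket}, we obtain
\begin{equation}\label{eq:final}
\KL(u,q)+\sum_{i=1}^nF_i(\tilde r_i)\le(1+2B)\sum_{k\ge1}\delta_k+C(\ell\eta_\ell+\ell^{-1}).
\end{equation}

\emph{Step 3: Passage to the limit.}
Let $\ell\to\infty$ along the subsequence.
By \eqref{eq:final}, the densities $u$ have bounded divergence from $q$.
So a further subsequence converges weakly in $L^1$ to some $u_\infty$, and $t_i\to A_iu_\infty$ weakly.
By \eqref{eq:close} and \eqref{eq:hell}, we have $\Vert\tilde r_i-t_i\Vert_1\le\Vert r_i-t_i\Vert_1\to0$.
Hence $\tilde r_i\to A_iu_\infty$ weakly as well.
Weak lower semicontinuity turns \eqref{eq:final} into $J(u_\infty)\le(1+2B)\sum_k\delta_k$, which is \eqref{eq:claim}.
\end{proof}

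By Theorem~\ref{thm:counter}, the lower bound $\kappa$ for unclipped blocks cannot be dropped, even for a single equality constraint and kernels supported on two points.

\section{Applications in Optimal Transport}\label{sec:appl}

Unless stated otherwise, $X$ is the product of two probability spaces with reference measure $\mu\otimes\nu$, and $q=\exp(-c/\eps)$ for a measurable, real-valued cost $c$ that is bounded from below.
Marginal constraints are local blocks with non-degenerate kernels.
With $I_i=\R$, their steps are the usual Sinkhorn scalings.

\subsection{OT with Convex Moment Constraints}\label{sec:moments}

Let $a_1,\dots,a_m\colon X\to[-1,1]$ be measurable, and let $\Gamma\subset[-1,1]^m$ be closed and convex.
We require that $p$ is a probability density with $(\int a_lp)_l\in\Gamma$.
For positive weights $\theta_l$ with sum one, define
\begin{equation}\label{eq:momker}
K\big(x,\{(l,\pm)\}\big)\coloneqq\theta_l\,\frac{2\pm a_l(x)}4,\qquad x\in X.
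\end{equation}
Let $F$ be zero on $\{(\theta_l(2\pm z_l)/4)_{l,\pm}:z\in\Gamma\}$ and infinite elsewhere.
The kernel is non-degenerate and $F$ is banded with $B=3$.
So Theorem~\ref{thm:main} applies without clipping, and each step solves one convex problem in $m$ variables.
This is an analog of GIS for convex constraints, as sought in \cite[Sec.~5]{LS23}.
For example, a lower bound on the circular variance corresponds to $a_1=\cos$, $a_2=\sin$ and a disk $\Gamma$.

More generally, let $\C$ be any weakly closed convex set of probability measures on a separable metric space $X$.
Choose a countable family of continuous $a_l\colon X\to[-1,1]$ that determines weak convergence, and define $K$ by \eqref{eq:momker}.
Let $F$ be zero on the $\ell^1$-closure of the image of $\C$ under $K$ and infinite elsewhere.
Then $F$ is banded, and $F(Ap)=0$ exactly if the measure with density $p$ belongs to $\C$.
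Thus, the clipped algorithm converges to the information projection onto any finite intersection of such sets, provided that it contains a measure of finite divergence from $q$.
In this generality, the proximal step has no closed form.

\subsection{Martingale Optimal Transport}\label{sec:mart}

Let $\mu,\nu$ be supported in $[-\xi_0,\xi_0]^d$ and let $\xi>\xi_0$.
Set $a_{l,\pm}(y)\coloneqq(1\pm y_l/\xi)/(2d)$.
Consider the kernel that sends $(x,y)$ to $(x,l,\pm)$ with probability $a_{l,\pm}(y)$.
It is non-degenerate.
The equation $Ap(x,l,\pm)=a_{l,\pm}(x)$ says that $p$ has first marginal $\mu$ and satisfies the martingale constraint.
The corresponding step is explicit:
\[
p(x,y)\gets p(x,y)\prod_{l,\pm}\Big(\frac{a_{l,\pm}(x)}{\int a_{l,\pm}(y')p(x,y')\,\mathrm d\nu(y')}\Big)^{a_{l,\pm}(y)}.
\]
For $d=1$, cycling through this step and the two marginal scalings gives the continuous version of \cite[Alg.~3]{LS23}, with a slightly enlarged normalization interval.
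By Theorem~\ref{thm:main}, the method converges in every dimension as soon as one martingale coupling has finite divergence from $q$.
Several time steps are handled by one such block per step, with $x$ replaced by the past trajectory.

Exponential rates for related methods are proved in \cite{CCRW24,KRW26,BLS26}, under conditions such as strict convex order or irreducibility.
We obtain no rate here.
On the other hand, we need neither these conditions nor any continuity of the cost.

\subsection{Barycentric Weak Optimal Transport}

Let $\nu$ be as in Section~\ref{sec:mart}, and let $c(x,z)\ge0$ be a normal integrand that is convex in $z$.
The regularized version of the barycentric weak OT problem \cite{GRST17} is
\[
\min_{\pi\in\Pi(\mu,\nu)}\int c\Big(x,\int y\,\mathrm d\pi_x(y)\Big)\mathrm d\mu(x)+\eps\,\KL(\pi,\mu\otimes\nu),
\]
where $\Pi(\mu,\nu)$ is the set of couplings.
We take $q=1$, one block for the marginal $\nu$ and one block with the kernel of Section~\ref{sec:mart}.
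For the latter, set $F(r)\coloneqq\eps^{-1}\int c(x,z(x))\,\mathrm d\mu(x)$ if $r(x,l,\pm)=a_{l,\pm}(z(x))$ for a measurable $z$ with values in $[-\xi_0,\xi_0]^d$, and $F(r)\coloneqq\infty$ otherwise.
This functional is banded, and its proximal step is a convex problem in $d$ variables for each $x$.
Hence Algorithm~\ref{alg:main} converges without clipping whenever the value is finite.
In contrast to \cite[Sec.~4.3]{LS23}, neither an auxiliary plan nor a relaxation is needed.

\subsection{Unbalanced Optimal Transport}

Let $X=Y_1\times\dots\times Y_n$ carry a product of finite measures $\mu_i$, and let $A_i$ take the $i$-th marginal.
Let $F_i(r)=\eps^{-1}\int\varphi_i(r)\,\mathrm d\mu_i$, where $\varphi_i\ge0$ is convex, lsc and finite at some positive number.
With $I_i=\R$, Algorithm~\ref{alg:main} is the scaling algorithm of \cite{CPSV18}, and its multi-marginal version \cite{BLNS23} for $n>2$.
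By Theorem~\ref{thm:main}, it converges for all such penalties and all measurable costs as above, provided that the value is finite.
This includes total variation penalties and upper and lower bounds on the marginals.
A capacity constraint $p\le\bar p$ with $\bar p>0$ is one more local block, whose kernel is the identity.

\section{Conclusion}\label{sec:concl}

We showed that the theorem of Darroch and Ratcliff does not extend to infinite spaces, even if the iterates converge and the dual solution has finite support.
Clipping the ratios restores it for all Markov kernels, and extends it to inequality constraints, convex constraints and penalties under the sole assumption of a finite optimal value.
For the OT problems with finitely many moments or marginals considered above, no clipping is necessary.

Some questions are not settled by our results:
\begin{itemize}
\item Exact projections onto sets that are neither local nor banded are not covered.
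An important example is the constraint of equal marginals in the barycenter algorithm of \cite{BCCNP15}.
\item Moment functions have to be bounded in order to define a Markov kernel.
This excludes martingale OT with marginals of unbounded support.
\item Proposition~\ref{prop:rate} concerns a single affine block.
Dimension-free rates for Algorithm~\ref{alg:main} in general remain to be found.
\item The example in Theorem~\ref{thm:counter} uses widely separated scales.
We do not know whether unclipped GIS can fail for the smooth kernels that occur in imaging.
\end{itemize}

\end{document}
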